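# SLIM: Near-Optimal Compression of Subsequence Distances in Multidimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Motif mining compares the subsequences of a time series with one another. We ask how much must be stored to know all of their distances.

Consider a $D$-dimensional series of length $n$ with integer values of magnitude at most $U$. We give a randomized index of $\tilde O(Dn/(\epsilon^2w))$ bits, where $\tilde O$ hides factors polylogarithmic in $nDU/\epsilon$. Without access to the series, it returns a $(1\pm\epsilon)$-approximation of the z-normalized distance between any two nonconstant subsequences of equal length at least $w$. It does so in every dimension, and hence for every motif dimensionality. Construction takes $\tilde O(Dn/\epsilon^2)$ time and a query takes $\tilde O(D/\epsilon^2)$ time.

The size is optimal up to polylogarithmic factors, even for a single motif dimensionality, when $D\le w/2$, $w^{-1/2}\le\epsilon\le1/8$, $n\ge w/\epsilon^2$ and $U$ is a large enough multiple of $w^2$. In contrast, for $4\le w\le n/4$, building such an index in one pass requires $\Omega(n)$ bits of memory.

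## 1 Introduction

A *motif* of a multidimensional time series is a pair of subsequences that look alike in some of the dimensions. Motifs, discords and the matrix profile are all functions of one object: the table of z-normalized distances between all pairs of subsequences.

Ceccarello, Monaco and Silvestri [1] search this table with MOMENTI, an index based on Locality Sensitive Hashing (LSH) that is designed to respect a memory budget. It stores hash values for every subsequence in every dimension, and it reads the series to compute distances. Its size is therefore at least $Dn$ whatever the subsequence length $w$, which in their experiments ranges from 50 to 5000. Yet consecutive subsequences share all but one of their samples. *Does an index need to store something for every subsequence, or for every sample, in order to know the distances?*

There are two naive solutions. Keeping the series takes $\tilde O(Dn)$ bits, and keeping a random projection of every subsequence takes $\tilde O(Dn/\epsilon^2)$ bits. Keeping projections only at regularly spaced positions does not work, because a shift by one sample can change a distance completely. An additive approximation is not enough either, because motifs are the pairs whose distance is small.

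We show that overlap is essentially free: all $n$ sliding subsequences cost as little as $n/w$ disjoint ones, up to polylogarithmic factors. For instance, if $w=n/10$ and $D,\epsilon$ are constant, then polylogarithmically many bits describe the whole table.

At a high level, we store a small family of approximate matches. Every other match is obtained by composing a few stored ones. Its error is then a sum of a few stored error signals, none of them much larger than the sum. Additive sketches of these signals therefore give a multiplicative estimate.

Our contributions are the following, for integer series:

- We design an index, named SLIM (SubLinear Index for Motifs), of $\tilde O(Dn/(\epsilon^2w))$ bits. With high probability it approximates within $1\pm\epsilon$ every defined distance between subsequences of equal length at least $w$. It is built in $\tilde O(Dn/\epsilon^2)$ time and queried in $\tilde O(D/\epsilon^2)$ time (Theorem 5.1).
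- We prove that $\Omega(Dn/(\epsilon^2w))$ bits are necessary for each motif dimensionality, in the parameter range stated in the abstract (Theorem 7.1).
- We prove that one-pass construction requires $\Omega(n)$ bits of memory when $4\le w\le n/4$ (Theorem 7.2).

The results concern space. We do not claim a faster motif search, and the hidden polylogarithmic factors are large.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 presents the index and Section 5 analyzes it, using two subroutines given in Section 6. Section 7 contains the lower bounds.

## 2 Related Work

The distance we study is that of the multidimensional matrix profile [3]. The LSH methods [1, 2] reduce the number of distances computed, but keep data for every position. So does the recent one-pass method Panache [4]. Indexes that group consecutive subsequences, starting with Faloutsos et al. [5], provide lower bounds and then consult the series. The compact dictionaries of Yeh et al. [6] have an additive error that depends on the data.

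Indyk, Koudas and Muthukrishnan [7] compute a random projection of every subsequence by convolution. For arbitrary point sets, $\tilde\Theta(\epsilon^{-2})$ bits per point are necessary and sufficient [8, 9]. We know of no earlier bound below $\tilde O(n)$ bits for multiplicative approximation of all subsequence distances, even for one dimension and without normalization.

For strings, synchronizing sets [10] reduce equality of long substrings to a sparse set of positions, but they rely on exact matches. The Hamming distance oracle of Boneh et al. [11] is exact and does not aim at sublinear space. The closest work is on sketches that compare two whole strings under every *cyclic* shift [12, 13, 14]. For strings of length $w$, Crouch and McGregor [12] use $\tilde O(\epsilon^{-2}\sqrt w)$ space, and Golan et al. [14] improve the dependence on $\epsilon$ and on the distance. Those sketches encode each string independently. Subsequences have moving endpoints and their own normalization, and Theorem 7.2 shows that independent encodings cannot give sublinear space for them.

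We borrow several tools:

- LSH buckets as a sparse substitute for the graph of close pairs [15, 16];
- minima of random priorities over nested sets [17];
- maximal dissociated sets [18];
- coordinated threshold sampling for inner products [19];
- lattice decoding with preprocessing [20, 21, 22].

The new part is the sparse family of matches, and the proof that it accounts for every pair of subsequences at the scale of their own distance.

## 3 Preliminaries

### 3.1 Time Series and Motifs

The series $\mathbf T$ has $D$ dimensions, each a sequence of $n$ integers in $[-U,U]$. A scalar added to a vector is added to each entry. For $x\in\mathbb R^\ell$ with mean $\mu(x)$, let $\nu(x)=\|x-\mu(x)\|$. If $x$ is not constant, let $\hat x=(x-\mu(x))/\nu(x)$.

**Definition 3.1.** For nonconstant $x,y\in\mathbb R^\ell$, let $\delta(x,y)=\|\hat x-\hat y\|$ and $\rho=\langle\hat x,\hat y\rangle$. The *z-normalized distance* is
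$$\operatorname{dist}(x,y)=\sqrt\ell\,\delta(x,y)=\sqrt{2\ell(1-\rho)}.$$

**Definition 3.2.** For two length-$\ell$ subsequences of $\mathbf T$, nonconstant in every dimension, $\operatorname{dist}_d$ is the sum of the $d$ smallest of their $D$ distances. The pair is a *trivial match* if the starting positions differ by at most $\ell/2$. A *$d$-dimensional motif* is a nontrivial pair minimizing $\operatorname{dist}_d$.

Put $R_0=(nU)^{-2}$ and $\Lambda=\lceil\log_2(nDU/\epsilon)\rceil$. The notation $\tilde O$ hides powers of $\Lambda$. *With high probability* (w.h.p.) means with failure probability $2^{-c\Lambda}$, for a constant $c$ of our choice. Time is measured on a real RAM, and the size of the index is measured in bits.

**Lemma 3.3.** Let $x,y$ be nonconstant subsequences of the same length $\ell$.

1. $\nu(x)\delta(x,y)\le2\|x-py-q\|$ for all $p\ge0$ and all $q$.
2. $\min_{p,q}\|x-py-q\|^2=\nu(x)^2(1-\rho^2)$, and the minimizer has $p\ge0$ if $\rho\ge0$.
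3. $1/\sqrt2\le\nu(x)\le U\sqrt\ell$, and $1-\rho^2$ is either $0$ or at least $R_0^2$.

*Proof.* Centering gives $\|x-py-q\|\ge\nu(x)\|\hat x-c\hat y\|$ for some $c\ge0$. Also $\|\hat x-\hat y\|\le\|\hat x-c\hat y\|+|c-1|\le2\|\hat x-c\hat y\|$. This proves (1). Item (2) is least squares. For (3), two entries of $x$ differ by at least 1. Moreover $1-\rho^2$ is an integer divided by $\ell\nu(x)^2\cdot\ell\nu(y)^2\le(nU)^4$. ∎

From now on $t$ is one dimension of $\mathbf T$. *Window $a$* is the subsequence of $t$ on $[a,a+w)$, with mean $\mu_a$ and centered norm $\nu_a$. Its *left* and *right halves* are its first and last $\lceil w/2\rceil$ positions.

### 3.2 Locality Sensitive Hashing

**Lemma 3.4.** For any $R>0$, in $\tilde O(n)$ time we can compute $O(\Lambda)$ partitions of the nonconstant windows into *buckets* with the following properties, w.h.p. Any two windows with $\delta\le R$ share a bucket. Any two windows sharing a bucket have $\delta\le\kappa R$, where $\kappa=O(\Lambda)$.

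*Proof.* Use the functions $\lfloor(\langle g,\hat x\rangle+u)/\tau\rfloor$ of [15], with $g$ standard Gaussian and $u$ uniform in $[0,\tau]$. One function separates a pair with probability at most $\delta/\tau$. It makes the pair collide with probability at most $\tau/(\sqrt{2\pi}\,\delta)$.

Concatenate $k=\Theta(\Lambda)$ functions with $\tau=2kR$. A pair with $\delta\le R$ collides with probability at least $1/2$, and a pair with $\delta\ge\tau$ with probability at most $2^{-k}$. Repeat $O(\Lambda)$ times and set $\kappa=2k$. One convolution evaluates a function on all windows. ∎

### 3.3 Links and Expansions

**Definition 3.5.** A *link* $L=(I,s,\alpha,\gamma)$ has an interval $I$ as its *domain*, a *shift* $s$ with $I+s$ inside the series, and numbers $\alpha>0$ and $\gamma$. Its *residual* is
$$r_L(i)=t_i-\alpha t_{i+s}-\gamma\qquad(i\in I).$$

The inverse $L^{-1}=(I+s,-s,1/\alpha,-\gamma/\alpha)$ has residual $-r_L(i-s)/\alpha$. The composition of two links is
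$$LL'=(I\cap(I'-s),\ s+s',\ \alpha\alpha',\ \gamma+\alpha\gamma').$$
A *chain* $L_1\cdots L_k$ therefore has residual
$$\sum_{j}\alpha_1\cdots\alpha_{j-1}\,r_{L_j}(i+s_1+\dots+s_{j-1}).\tag{1}$$
The *cost* of the chain is $\sum_j\alpha_1\cdots\alpha_{j-1}\|r_{L_j}\|$. By the triangle inequality, replacing part of a chain by its composition does not increase the cost.

The index holds sketches of a collection of *signals*, which are real functions on intervals of length $O(w)$.

**Definition 3.6.** An *expansion* of a vector $v$ on an interval $H$ is an identity $v(i)=\sum_jc_jr_j(i+s_j)$ for $i\in H$. Each $r_j$ is a sketched signal whose domain contains $H+s_j$. The *cost* of the expansion is $\sum_j|c_j|\,\|r_j\|$.

Suppose that the residuals of some links are sketched. By (1), any chain of these links and their inverses gives an expansion of its residual, with the same cost.

## 4 Algorithm

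We describe the index for one dimension and for query lengths $w\le\ell<2w$. The full index has one copy for each dimension and for each of $w,2w,4w,\dots$ up to $n$. The parameters are as follows.

| Symbol | Value | Role |
|---|---|---|
| $M$ | $\Theta(\Lambda)$ | steps in a route |
| $m$ | $\lceil2\log_2w\rceil$ | loops kept at a hub |
| $Q$ | $m^{O(1)}$, from Lemma 6.2 | loops used in a chain |
| $K$ | $2M+Q(2M+1)$ | jumps in a chain |
| $h$ | $\lfloor w/(2M(2Q+3))\rfloor$ | block length |
| $\Delta$ | $Mh$ | total slide in a route |

These choices give
$$(2Q+3)\Delta\le\lfloor w/2\rfloor.\tag{2}$$
If $h=0$ then $w=\tilde O(1)$, and we simply store $t$. Assume $h\ge1$, so that $w\ge10$.

For each nonconstant window $a$, fix an $O(\Lambda)$-bit rational $\tilde\nu_a$ with $|\nu_a/\tilde\nu_a-1|\le R_0$. The *block* of $a$ is $\lfloor a/h\rfloor$ and its *level* is $\lfloor K\ln\tilde\nu_a\rfloor$. A *cell* consists of all windows with a given block and level.

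### Index construction

We run Steps 1–3 for each *scale* $R=R_0,2R_0,4R_0,\dots$, up to the first value that is at least 2. They serve the right halves of windows. A second run on the reversed series serves the left halves.

**Step 1: jumps and hubs.** Compute the buckets of Lemma 3.4. For windows $a,b$ sharing a bucket, possibly with $a=b$, define the *jump*
$$J_{ab}=\big([a,a+w),\ b-a,\ \alpha,\ \mu_a-\alpha\mu_b\big),\qquad\alpha=\tilde\nu_a/\tilde\nu_b.$$
Note that $J_{ab}^{-1}=J_{ba}$. Jumps are not stored.

A *step* from $a$ first slides to a window $a^+\ge a$ in the same cell, and then takes a jump from $a^+$. Let $N_j(a)$ be the set of cells reachable from $a$ in $j$ steps. Order the cells uniformly at random, and call the first cell of $N_j(a)$ the *hub* $\pi_j(a)$.

**Step 2: routes.** Consider each cell, each $1\le j\le M$, and each value $Z$ that $\pi_j$ takes on the cell. Take the *last* window of the cell with this value, and a walk of $j$ steps from it to $Z$. Store the composition of the $j$ jumps, together with the name of $Z$. This link is the *route* of all windows $a$ of the cell with $\pi_j(a)=Z$.

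**Step 3: loops.** For each bucket, choose $1\le j\le M$ such that $\pi_j$ is constant on the bucket, with value $Z$. For a member $a$, let $L_a$ be its route for this $j$, and let $\bar a$ be $a$ plus the shift of $L_a$. The *leader* $z$ is a member with the largest $\bar z$.

Each member with $\bar a<\bar z$ proposes to $Z$ the *loop* $L_z^{-1}J_{za}L_a$. Its shift is $-\lambda$, where $\lambda=\bar z-\bar a$ is its *length*. Its *reach* is $\bar z+w$.

Each hub scans its proposals by nonincreasing reach. It keeps a loop if its length is not a $\{-1,0,1\}$-combination of the lengths already kept. We store the kept loops in this order. For each prefix of the list we also store the decoder of Lemma 6.2.

**Step 4: anchors.** Cut the series into *cores* of length $\lfloor w/8\rfloor$. Consider a core with mean $c$, and a threshold $\tau\in\{0,1,2,4,\dots\}$ with $\tau\le4U\sqrt w$, such that $t-c$ has norm at most $\tau$ on the core.

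Extend the core to the left, by at most $w$ positions, for as long as this norm stays at most $\tau$. Separately, do the same to the right. The *anchor* is the signal $t-c$ on the union of the two extensions. We store $c$ and the domain.

**Step 5: sketches.** The signals are the residuals of the stored routes and loops, the anchors, and the all-ones signal of length $w$. For each we store its squared norm and the sketch of Lemma 6.1, with accuracy $\xi=\epsilon/\Lambda^{O(1)}$. The series and the buckets are then discarded.

### Index traversal

Let $x$ and $y$ be the queried subsequences. Bisect the offsets $[0,\ell)$ twice to obtain four *quarters*, of lengths between $\lfloor w/4\rfloor$ and $\lceil w/2\rceil$.

Each quarter lies in a half of some length-$w$ subinterval of $[0,\ell)$. Indeed, a quarter $[i,i')$ with $i'\le\lceil\ell/2\rceil$ lies in the left half of the subinterval starting at $\min(i,\ell-w)$. The other quarters are symmetric.

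Fix a quarter $H$, and let $a,b$ be the corresponding windows inside $x$ and $y$. We describe the case where $H$ lies in their right halves.

1. Try every scale, every route $L$ stored in the block of $a$, every route $L'$ stored in the block of $b$ with the same hub, and every prefix of that hub's loops (including the empty one). Let $\lambda_i$ be the lengths in the prefix. Ask the decoder for integers $k_i$ with
$$\sum_ik_i\lambda_i=(a+s_L)-(b+s_{L'}),\qquad\sum_i|k_i|\le Q.$$
2. If it succeeds, form the following chain: first $L$; then $k_i$ copies of loop $i$ for each $k_i>0$; then $-k_i$ copies of its inverse for each $k_i<0$; and last $L'^{-1}$. This chain has shift $b-a$. If its domain contains the right half of $a$, it gives an expansion on $H$ of a vector $e=x-\alpha y-\gamma$ with known $\alpha,\gamma$.
3. Add one more candidate, with $\alpha=0$: the anchor of least norm covering the positions of $H$ in $x$. Keep the candidate of least cost.
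4. Take the anchor of least norm covering the positions of $H$ in $y$. It gives an expansion of $u=y-c$ on $H$. From the sketches, estimate the Gram matrix of $e$, $u$ and $\mathbf 1$ on $H$.

On each quarter, $x$ and $y$ are known linear combinations of $e,u,\mathbf 1$. Summing over the quarters gives a quadratic form $\tilde\Phi$ that estimates
$$\Phi(\beta)=\|\beta_1x+\beta_2y+\beta_3\|^2.$$
Write $\min_{\beta_3}\tilde\Phi=A\beta_1^2+2B\beta_1\beta_2+C\beta_2^2$, and let $\tilde\rho=B/\sqrt{AC}$. We return $0$ if $1-\tilde\rho<R_0^2/4$, and $\sqrt{2\ell(1-\tilde\rho)}$ otherwise.

**Example 4.1.** Let $t$ be a large signal of short period $\lambda$ plus small noise. A window nearly matches about $w/\lambda$ of the windows overlapping it, and each distance is determined by the noise. An additive sketch of $t$ would miss these distances. In the residual of a loop, however, the periodic part cancels. Loops of lengths $\lambda,2\lambda,4\lambda,\dots$ generate all the small matching shifts. When several approximate periods interact, the lengths have no such pattern, and this is why we need a decoder.

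## 5 Analysis

**Theorem 5.1.** Let $\mathbf T$ be a $D$-dimensional series of length $n$ with integer values in $[-U,U]$. Let $2\le w\le n$ and $0<\epsilon\le1/2$. SLIM is built in $\tilde O(Dn/\epsilon^2)$ time and occupies $\tilde O(Dn/(\epsilon^2w))$ bits.

With probability at least $1-1/n$, the following holds for all queries simultaneously. Given two subsequences of equal length at least $w$, nonconstant in every dimension, SLIM returns each of their $D$ distances within a factor $1\pm\epsilon$. Hence it returns $\operatorname{dist}_d$ within the same factor for every $d$. A query takes $\tilde O(D/\epsilon^2)$ time and does not access $\mathbf T$.

### 5.1 Correctness

We condition on the events of Lemmas 3.4, 5.2 and 6.1. Until Lemma 5.6 the scale $R$ is fixed.

**Lemma 5.2.** W.h.p., each $\pi_j$ with $1\le j\le M$ takes at most $M$ values on each cell. Moreover, for every bucket one of these $\pi_j$ is constant on the bucket.

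*Proof.* Consider a nested family of sets of cells, fixed before the random order is drawn. List the cells so that every set of the family is a prefix. The first cell of each set is then a left-to-right minimum of a random permutation. The events that positions $1,2,\dots$ are such minima are independent, with probabilities $1,1/2,\dots$. By a Chernoff bound, the family has at most $M$ distinct first cells w.h.p. We apply this to $\tilde O(n)$ families.

If $a\le a'$ lie in the same cell, every step available from $a'$ is available from $a$. So $N_j(a)\supseteq N_j(a')$, and the first claim follows.

For a bucket $\mathcal B$, let $N_j(\mathcal B)=\bigcup_{a\in\mathcal B}N_j(a)$. One step leads from any member to any other, so
$$N_{j-1}(\mathcal B)\subseteq N_j(a)\subseteq N_j(\mathcal B)\qquad(a\in\mathcal B).$$
Among the $M+1$ nested sets $N_0(\mathcal B),\dots,N_M(\mathcal B)$, two consecutive ones have the same first cell. For the corresponding $j$, this cell is $\pi_j(a)$ for every member $a$. ∎

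**Lemma 5.3.** Let $L$ be a route of $a$, with shift $s$ and hub $Z$. Let $o$ be the first position of the block of $Z$. Then the domain of $L$ contains $[a+\Delta,a+w)$, and $|a+s-o|\le\Delta$.

*Proof.* The walk defining $L$ starts at a window of the same cell that is not before $a$. So its jumps also form a walk from $a$. Each slide is nonnegative and shorter than $h$.

When the walk is about to jump from a window $a^+$, the earlier jumps have translated $a$ to $a^+-\sigma$, where $\sigma\in[0,\Delta]$ is the total slide so far. They have thus translated $[a+\Delta,a+w)$ into $[a^+,a^++w)$, which is the domain of the next jump.

At the end of the walk, $a+s$ is a window of $Z$ minus the total slide. So it lies in $[o-\Delta,o+h)$. ∎

**Lemma 5.4.** Every loop proposed to $Z$ has length at most $2\Delta$, and its domain contains $[o+2\Delta,\text{reach})$. At most $m$ loops are kept. The length of each proposal is a $\{-1,0,1\}$-combination of lengths of kept loops whose reach is at least its own.

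*Proof.* By Lemma 5.3, both $\bar z$ and $\bar a$ are within $\Delta$ of $o$. For $\Delta\le i<w$, the loop moves $\bar z+i$ to $z+i$, then to $a+i$, then to $\bar a+i$, and each move is within the relevant domain. So its domain contains $[\bar z+\Delta,\bar z+w)$, and $\bar z+\Delta\le o+2\Delta$.

The kept lengths have distinct subset sums. Otherwise, the last element in the symmetric difference of two subsets with equal sums would have been rejected. So if $k\ge1$ loops are kept, then $2^k\le kw$, which forces $k\le m$. The last claim follows from the scanning order. ∎

Call a chain of jumps $J_{a_1b_1}\cdots J_{a_kb_k}$ *matched* if $b_i$ and $a_{i+1}$ have the same level for every $i<k$.

**Lemma 5.5.** A matched chain of at most $K$ jumps, whose first window has the level of $a$, has cost $O(K\kappa R\,\nu_a)$.

*Proof.* Let $x_c$ denote window $c$. The residual of $J_{cc'}$ is
$$\tilde\nu_c\Big(\frac{\nu_c}{\tilde\nu_c}\hat x_c-\frac{\nu_{c'}}{\tilde\nu_{c'}}\hat x_{c'}\Big),$$
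whose norm is at most $\tilde\nu_c(\kappa+2)R$. The $j$-th term of the cost is therefore at most $(\kappa+2)R$ times
$$\tilde\nu_{a_j}\prod_{i<j}\frac{\tilde\nu_{a_i}}{\tilde\nu_{b_i}}=\tilde\nu_{a_1}\prod_{i<j}\frac{\tilde\nu_{a_{i+1}}}{\tilde\nu_{b_i}}\le\exp(j/K)\,\tilde\nu_a\le3\tilde\nu_a.\qquad∎$$

The next lemma is the core of the analysis.

**Lemma 5.6.** Suppose that windows $a$ and $b$ share a bucket at scale $R$. Then the traversal finds a chain of shift $b-a$ and cost $O(K\kappa R\,\nu_a)$ whose domain contains the right half of $a$.

*Proof.* Let $z$ be the leader of the bucket and $Z$ its hub. Consider the trial with the routes $L_a,L_b$ and the prefix consisting of the loops of reach at least $\bar z+w$. We have
$$\bar a-\bar b=(\bar z-\bar b)-(\bar z-\bar a).$$
By Lemma 5.4, this is a combination of the lengths in the prefix with coefficients in $[-2,2]$. So the decoder succeeds.

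Follow a position $a+i$ with $\lfloor w/2\rfloor\le i<w$. By Lemma 5.3 it lies in the domain of $L_a$, which takes it to $\bar a+i$. The loops then move it left, and the inverse loops move it right, until it arrives at $\bar b+i$. All positions visited meanwhile are at most
$$\max(\bar a,\bar b)+i<\bar z+w.$$
By (2), they are also at least
$$\bar a+i-2\Delta Q\ge o-\Delta+\lfloor w/2\rfloor-2\Delta Q\ge o+2\Delta.$$
So by Lemma 5.4 each loop and inverse loop is applied within its domain. Finally, $\bar b+i$ lies in the domain of $L_b^{-1}$.

To bound the cost, replace each stored link by its jumps, which cannot decrease the cost. The result has at most $2M+Q(2M+1)=K$ jumps. It is matched, because slides stay within a cell and each loop starts and ends at windows of $Z$. Lemma 5.5 applies. ∎

**Lemma 5.7.** Let $H$ be an interval of positions with $\lfloor w/4\rfloor\le|H|\le\lceil w/2\rceil$. Some anchor covers $H$ and has norm at most $9\nu(t|_H)$.

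*Proof.* Let $V=\nu(t|_H)$, and let $\mu$ be the mean of $t$ on $H$. The interval contains a core $G$, with mean $c$, and $|H|\le8|G|$. Since $|G|(c-\mu)^2\le V^2$, the squared norm of $t-c$ on $H$ is
$$V^2+|H|(c-\mu)^2\le9V^2.$$
Either $V=0$ or $V\ge1/\sqrt2$. So the least threshold $\tau$ that bounds this norm satisfies $\tau\le6V$. Its anchor covers $H$ and has norm at most $\sqrt2\,\tau\le9V$. ∎

For a query $x,y$, let $F=\min_{p\ge0,\,q}\|x-py-q\|^2$. Let $E$ be the largest cost of the four expansions of $e$ kept by the traversal.

**Lemma 5.8.** We have $E\le9\nu(x)$ and $E\le P\big(\sqrt F+R_0\nu(x)\big)$, where $P=O(K\kappa)$.

*Proof.* The candidate with $\alpha=0$ has cost at most $9\nu(x|_H)$, which gives the first bound. If window $a$ or window $b$ is constant, then $\nu(x|_H)\le\sqrt F$, which gives the second.

Otherwise, let $\delta$ be the normalized distance between the two windows. They share a bucket at some scale $R\le2\delta+R_0$. Lemma 3.3(1) gives $\nu_a\delta\le2\sqrt F$, and $\nu_a\le\nu(x)$. Now apply Lemma 5.6. ∎

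**Lemma 5.9.** There is an absolute constant $c_0$ such that, for all $\beta$,
$$|\tilde\Phi(\beta)-\Phi(\beta)|\le c_0\,\xi\,\big(\Phi(\beta)+\beta_1^2E^2\big).\tag{3}$$

*Proof.* Fix a quarter $H$ and take all norms on $H$. Write $v=\beta_1x+\beta_2y+\beta_3$ as $\beta_1e+v_0$, where $v_0=pu+q\mathbf 1$. Let $V=\nu(y|_H)$.

The expansions of $e,u,\mathbf 1$ have costs at most $E$, $9V$ and $\sqrt w$. By Lemma 6.1 and bilinearity, the error on $H$ is at most
$$\xi\big(|\beta_1|E+9|p|V+|q|\sqrt w\big)^2.$$
Centering $v_0$ gives $|p|V\le\|v_0\|$. It follows that
$$|q|\sqrt{|H|}\le\|v_0\|+|p|\,\|u\|\le10\|v_0\|.$$
Also $\sqrt w\le3\sqrt{|H|}$ and $\|v_0\|\le\|v\|+|\beta_1|E$. The error on $H$ is thus $O(\xi)(\|v\|^2+\beta_1^2E^2)$. Sum over the quarters. ∎

**Lemma 5.10.** If $\xi$ is a small enough constant times $\epsilon/P^2$, the traversal returns $(1\pm\epsilon)\operatorname{dist}(x,y)$.

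*Proof.* Inequality (3) places $\tilde\Phi$ between $(1-c_0\xi)\Phi-c_0\xi\beta_1^2E^2$ and $(1+c_0\xi)\Phi+c_0\xi\beta_1^2E^2$. So it remains valid when both forms are minimized over $\beta_3$, or over $\beta_2$ and $\beta_3$. We have
$$\min_{\beta_3}\Phi=\nu(x)^2\beta_1^2+2\rho\,\nu(x)\nu(y)\beta_1\beta_2+\nu(y)^2\beta_2^2.$$
Use $E\le9\nu(x)$, and evaluate at $(1,0)$, $(0,1)$ and $(1/\nu(x),\pm1/\nu(y))$. This gives $A=(1\pm O(\xi))\nu(x)^2$, the analogous bound for $C$, and $\tilde\rho=\rho\pm O(\xi)$. The case $\rho\le1/2$ follows.

Now let $\rho>1/2$. Set $\beta_1=1$ and minimize over the other two variables. The minimum of $\tilde\Phi$ is $A(1-\tilde\rho^2)$. By Lemma 3.3(2), the minimum of $\Phi$ is $F=\nu(x)^2(1-\rho^2)$. The second bound of Lemma 5.8 then gives
$$|(1-\tilde\rho^2)-(1-\rho^2)|\le O(\xi P^2)\,(1-\rho^2+R_0^2).$$
Divide by $1+\tilde\rho=(1\pm O(\xi))(1+\rho)$. By the choice of $\xi$,
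$$|(1-\tilde\rho)-(1-\rho)|\le\tfrac\epsilon8\,(1-\rho+R_0^2).$$
If $\rho=1$, we return $0$. Otherwise $1-\rho\ge R_0^2/2$ by Lemma 3.3(3). Then $1-\tilde\rho$ has relative error at most $3\epsilon/8$, and it exceeds $R_0^2/4$. ∎

### 5.2 Index construction and size

*Proof of Theorem 5.1.* Correctness follows from Lemma 5.10 and a union bound over the copies. Approximating each of $D$ nonnegative numbers within $1\pm\epsilon$ also approximates the sum of the $d$ smallest.

*Size.* There are $O(K\Lambda)$ levels, and hence $\tilde O(n/w)$ cells. At each of the $O(\Lambda)$ scales, a cell has at most $M^2$ routes, $m$ loops and $m$ decoders. There are $O(\Lambda n/w)$ anchors.

Each stored link composes at most $2M+1$ jumps. Its parameters and its squared residual norm are therefore rationals of $\tilde O(1)$ bits. Each sketch takes $\tilde O(\epsilon^{-2})$ bits. The sizes for $w,2w,4w,\dots$ decrease geometrically.

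*Construction.* We obtain $\pi_j$ from $\pi_{j-1}$ by taking minima over buckets and then suffix minima within cells. This takes $\tilde O(n)$ time, and back pointers give the walks.

There are $\tilde O(n)$ proposals, and testing one needs only its length and reach. Each hub maintains its $\{-1,0,1\}$-combinations in a table of size $O(mw)$, which is updated at most $m$ times. Each of the $\tilde O(n/w)$ signals and decoders is computed in $\tilde O(w/\epsilon^2)$ time.

*Queries.* We store the routes by block. In each dimension, a query examines $\tilde O(1)$ chains of $\tilde O(1)$ links and estimates $\tilde O(1)$ inner products. ∎

**Corollary 5.11.** With the probability stated in Theorem 5.1, the index alone determines the following.

1. For every $d$ and every length $\ell\ge w$, a nontrivial pair whose $\operatorname{dist}_d$ is within a factor $(1+\epsilon)/(1-\epsilon)$ of that of the motif, if a motif exists.
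2. A $(1\pm\epsilon)$-approximation of $\|x-y\|^2$ for any two subsequences of one dimension with equal length at least $w$. For binary strings this is the Hamming distance.

*Proof.* For (1), scan all pairs and take the least estimate. For (2), apply (3) with $\beta=(1,-1,0)$; Lemmas 5.8 and 5.9 do not require $x,y$ to be nonconstant. Here $F\le\Phi(\beta)$ and $R_0\nu(x)\le1$, so the error is $O(\xi P^2)(\Phi(\beta)+1)$. Since $\Phi(\beta)$ is an integer, it suffices to round estimates below $1/2$ to zero. ∎

## 6 Implementation Details

### 6.1 Sketching the signals

We apply the threshold sampling of Daliri et al. [19] to the Fourier coefficients of dyadic pieces. One sample then serves every shift and every interval.

**Lemma 6.1.** Given $2^{O(\Lambda)}$ signals, we can compute for each a sketch of $\tilde O(\xi^{-2})$ bits in $\tilde O(w/\xi^2)$ time, such that w.h.p. the following holds. Let $r,r'$ be any two of the signals. Let $H$ be an interval with $|H|\le w$ such that $H+s$ and $H+s'$ lie in their respective domains. Then $\sum_{i\in H}r(i+s)r'(i+s')$ can be estimated within $\xi\|r\|\|r'\|$, in $\tilde O(\xi^{-2})$ time.

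*Proof.* Scale the nonzero signals to norm 1. Let $N\in[w,2w)$ be a power of two, $G=1+\log_2N$, and $\zeta=\xi/(16G^2)$. Write $r_J$ for $r$ restricted to $J$ and extended by zeros.

Each of $H+s$ and $H+s'$ splits into at most $2G$ dyadic intervals of length at most $N$. So it suffices to estimate, within $4\zeta$, each sum
$$X=\sum_ir_J(i+s)\,r'_{J'}(i+s').$$
If $\|r_J\|<\zeta$, we store nothing for $J$, and the estimate $0$ is good enough. Each signal has at most $G/\zeta^2$ remaining intervals. For each of them, use the FFT to compute
$$f_J(\theta)=N^{-1/2}\sum_{i\in J}r(i)\,\omega^{-\theta i},\qquad0\le\theta<N,$$
where $\omega$ is a primitive $N$-th root of unity. Both $J-s$ and $J'-s'$ lie in $H$, whose positions are distinct modulo $N$. So Parseval's identity gives
$$X=\sum_\theta f_J(\theta)\,\overline{f'_{J'}(\theta)}\,\omega^{\theta(s-s')}.$$
Round real and imaginary parts toward zero, to multiples of $\zeta/(2N)$. This changes $X$ by at most $2\zeta$.

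Let $S=16/\zeta^2$. Draw independent uniform $u_\theta\in[0,1]$, shared by all signals. Keep $(J,\theta,f_J(\theta))$ if $u_\theta<S|f_J(\theta)|^2$. Both factors of term $\theta$ are kept with probability
$$p_\theta=\min\{1,\ S|f_J(\theta)|^2,\ S|f'_{J'}(\theta)|^2\}.$$
Summing these terms with weights $1/p_\theta$ gives an unbiased estimate of the rounded sum. Its variance is at most
$$\sum_\theta\frac{|f_J(\theta)|^2+|f'_{J'}(\theta)|^2}{S}\le\frac{\zeta^2}8.$$
So its real part errs by more than $\zeta$ with probability at most $1/8$.

A signal keeps at most $SG$ triples in expectation. We discard them all if there are more than $16SG$, which happens with probability at most $1/16$. One repetition thus estimates $X$ within $3\zeta$ with probability at least $3/4$. Take the median of $O(\Lambda)$ repetitions, and apply a union bound over signals, dyadic intervals and values of $s-s'$ modulo $N$. ∎

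### 6.2 Decoding a shift

Writing a shift as a short combination of loop lengths is a subset-sum problem on $m$ numbers. We solve it in time polynomial in $m$ after preprocessing. The splitting of the basis below follows Dadush et al. [22], and the use of the dual lattice follows Lagarias et al. [21].

Let $\operatorname{sv}(\mathcal L)$ be the length of a shortest nonzero vector of a lattice. We use two known facts about rational lattices of rank at most $m$.

- Minkowski's theorem gives $\operatorname{sv}(\mathcal L)\operatorname{sv}(\mathcal L^*)\le m$, where $\mathcal L^*$ is the dual.
- A nonzero vector of length at most $\Gamma\operatorname{sv}(\mathcal L)$, with $\Gamma=m^{O(1)}$, can be found deterministically in time $2^{m/2}$ times a polynomial in the input size. This is slide reduction [23, 24] with block size about $m/10$, using the exact algorithm of [25] on the blocks.

**Lemma 6.2.** There is an integer $Q=m^{O(1)}$ with the following property. Given $\lambda\in\{1,\dots,w\}^j$ with $j\le m$, we can build a decoder of $m^{O(1)}$ bits in $\tilde O(w)$ time. Suppose that $\sigma=\langle k,\lambda\rangle$ for some integer vector $k$ with $\|k\|_\infty\le2$. On input $\sigma$, the decoder returns in $m^{O(1)}$ time an integer vector $k'$ with $\langle k',\lambda\rangle=\sigma$ and $\|k'\|_1\le Q$.

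*Proof.* Let $\mathcal L=\{v\in\mathbb Z^j:\langle v,\lambda\rangle=0\}$ and $\tau=4\Gamma m^{3/2}$. We build a basis of $\mathcal L$ in two groups.

*First group.* Project $\mathcal L$ orthogonally to the vectors chosen so far, and run the approximation algorithm. If it returns a vector of length at most $\Gamma\tau$, make that vector primitive, append a preimage, and repeat. The Gram–Schmidt lengths in this group are at most $\Gamma\tau$. When the process stops, the projected lattice $\mathcal M$ is zero or has $\operatorname{sv}(\mathcal M)>\tau$.

*Second group.* While $\mathcal M\ne0$, the two facts give a primitive $u\in\mathcal M^*$ with $\|u\|<\Gamma m/\tau$. Choose $b\in\mathcal M$ with $\langle u,b\rangle=1$, and put a preimage of $b$ in the last free place of the basis. Continue with $\mathcal M\cap u^\perp$, which has no nonzero vector of length at most $\tau$. The Gram–Schmidt length of the new vector is $1/\|u\|>4\sqrt m$.

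Each initial product of Gram–Schmidt lengths is the determinant of an integer lattice, so it is at least 1. It is also at most $\max\{(\Gamma\tau)^m,\det\mathcal L\}$, and $\det\mathcal L\le\|\lambda\|$. After size reduction the basis therefore has $m^{O(1)}$ bits. The same holds for the intermediate lattices, whose bases we keep LLL-reduced. As $2^{m/2}=O(w)$, the time is $\tilde O(w)$.

Given $\sigma$, find any integer solution $k_0$ by the extended Euclidean algorithm. Babai's nearest-plane algorithm [20] returns the unique $k'\in k_0+\mathcal L$ whose coefficients along the Gram–Schmidt vectors all lie in $[-1/2,1/2)$.

By uniqueness, starting from $k$ would give the same output. Since $\|k\|\le2\sqrt m$, the coefficients of $k$ along the second group are already in range. So $k'-k$ lies in the span of the first group, and
$$\|k'\|^2\le4m+m\Gamma^2\tau^2/4.$$
Thus $\|k'\|_1\le m^{O(1)}$. ∎

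## 7 Lower Bounds

One might hope to avoid the factor $D$ when only one value of $d$ matters, for instance by sampling dimensions when $d=D$. Normalization prevents this, because sliding a window can single out any one dimension.

**Theorem 7.1.** Let $1\le d\le D\le w/2$, $w^{-1/2}\le\epsilon\le1/8$, $n\ge w/\epsilon^2$ and $U\ge c_1w^2$, where $c_1$ is a large enough constant. Consider an index that does not access the series. Suppose that for every series, with probability at least $1/2$, it approximates $\operatorname{dist}_d$ within $1\pm\epsilon$ for all nontrivial pairs of length $w$. Then it needs $\Omega(Dn/(\epsilon^2w))$ bits.

*Proof.* Let $q=\lfloor1/(16\epsilon^2)\rfloor\ge4$. The series consists of $\lfloor n/(2w)\rfloor\ge8q$ gadgets, each with positions $0,\dots,2w-1$, followed by zeros.

In each gadget, dimension $g\in\{1,\dots,D\}$ has *spikes* of magnitude $U$ at positions $g-1$ and $g+w$. We also fix $q$ disjoint pairs of positions in $[D,w]$. All other entries are zero. For $1\le f\le D$, the window starting at $f$ contains all the pairs. It contains exactly one spike in each dimension $g\ne f$, and none in dimension $f$.

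There are $2q$ *probe* gadgets, indexed by a pair $j$ and a set $S\in\{\{1,\dots,d-1\},\{1,\dots,d\}\}$. In every dimension, the probe has $(1,-1)$ on pair $j$. Its spikes are positive exactly in the dimensions of $S$.

The other $\Omega(n/w)$ gadgets hold *data*. Their spikes are positive. In each dimension, each pair holds one arbitrary bit, written as $\pm(1,-1)$.

To read bit $j$ of dimension $f$ of a data gadget, choose $S$ with $|S\setminus\{f\}|=d-1$. Compare the windows starting at $f$ in the data gadget and in the probe $(j,S)$.

- In the $d-1$ dimensions of $S\setminus\{f\}$, we have $\delta=O(\sqrt q/U)$.
- In dimension $f$, the correlation is $\pm1/\sqrt q$ according to the bit. So $\delta=\sqrt{2\mp2/\sqrt q}\le\sqrt3$.
- In all other dimensions, $\delta=2-O(\sqrt q/U)$.

Hence
$$\operatorname{dist}_d/\sqrt w=\sqrt{2\mp2/\sqrt q}+O(D\sqrt q/U).$$
The last term is at most $\epsilon/10$ for large $c_1$. The two possible main terms differ by at least $\sqrt{2/q}>5\epsilon$, and the index errs by at most $2\epsilon$. So the answer reveals the bit.

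For some fixing of its randomness, the index therefore determines all $\Omega(Dqn/w)$ bits for at least half of their values. The bound follows by counting. ∎

Our construction links distant parts of the series to each other. An augmented-indexing argument shows that this is unavoidable.

**Theorem 7.2.** Let $4\le w\le n/4$. Consider an algorithm that reads a binary series once, from left to right. Suppose that it then tells, with probability at least $1-1/n$, whether a given nontrivial pair of nonconstant windows has distance zero. Then it uses at least $n/8-O(1)$ bits of memory.

*Proof.* Write $k=\lfloor n/4\rfloor$ random bits as $01$ or $10$ in the first $2k$ samples. Suppose we know the memory after these samples, and also the first $i$ samples, where $w-1\le i<2k$.

Resume the algorithm on the last $w-1$ known samples, followed by zeros. Compare the window ending at sample $i+1$ with the first window of the continuation. They are disjoint and nonconstant. Their distance is zero exactly when sample $i+1$ is $0$.

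Repeating this recovers every sample. There are fewer than $n/2$ runs, so all are correct with probability at least $1/2$. The first $w-1$ samples carry at most $w/2$ bits. The memory must therefore have at least $k-w/2-O(1)\ge n/8-O(1)$ bits. ∎

In particular, suppose $4\le w=o(n)$. No index of $o(n)$ bits with the guarantee of Theorem 5.1 can consist of independently computed summaries of stretches of $O(w)$ samples, even with shared randomness. Such an index could be built in one pass with $o(n)$ bits of memory.

## 8 Conclusions

For integer series, $\tilde O(Dn/(\epsilon^2w))$ bits determine all z-normalized distances between subsequences of equal length at least $w$, within a factor $1\pm\epsilon$. The index is built in $\tilde O(Dn/\epsilon^2)$ time, and its size is optimal up to polylogarithmic factors in the range of Theorem 7.1. We have not implemented it. Reducing the logarithmic factors to a practical level remains open, as does building the index in small memory with a few passes.
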